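# Dimension-free shuffling under computational privacy: one-way functions are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Zhilyaev's notes [1] price a mix-net protocol by how many records it shuffles, whatever their size. They ask for accuracy close to central differential privacy (DP) at a price that does not grow with the dimension $d$. For indicator vectors, two records per user suffice [2]. For dense vectors there is a barrier: with $n$ users, an unbiased protocol with optimal error needs $\Omega(\min(n\epsilon^2,d)/\log n)$ records per user [3].

That barrier concerns a measurer with unlimited computing power, against whom a mix-net built from encryption gives no protection anyway. We show that against an efficient measurer the barrier disappears exactly when one-way functions exist. Throughout, the shuffler is ideal, protocols have one round, inputs have polynomial length, all parties run in polynomial time, and privacy is computational.

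The results are as follows.

- **Sums of any length (Theorem 4.2).** Assume a pseudorandom generator with $\lambda$-bit seeds. Each user sends one report and
$$\lambda^2\cdot\mathrm{polylog}(n)$$
fake records, which have $O(\log n)$ bits and do not depend on the data. If a constant fraction of the users take part honestly, the measurer learns only the sum of their vectors modulo 2. All users run the same randomizer, and there is no setup. Any one-way function brings the count below $n^\gamma$ for every $\gamma>0$. A subexponentially hard one makes it polylogarithmic.

- **Any shuffle protocol (Corollary 4.3).** At the same price, and under the same conditions, one can run any efficient shuffle protocol, however many records it originally sent.

- **Any trusted curator (Theorems 5.2 and 5.3).** If all $n$ users take part and none colludes, the same price buys every efficient central mechanism that ignores the order of its inputs. Under an exponential Diffie–Hellman assumption, with public random group elements, any number of records tending to infinity suffices.

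- **Necessity (Theorem 6.1).** Suppose a private protocol sums vectors in $\{\pm1\}^d$ with mean squared error at most $n/100$ per coordinate and $o(d/\log n)$ records per user. Then one-way functions exist, and the number of records tends to infinity.

Earlier computational protocols for long sums use structured assumptions. Gascón et al. [6] improve the split-and-mix protocol [4, 5] under learning parity with noise or a syndrome decoding conjecture. It is also known that a seed-homomorphic generator [7] reduces a long sum to a sum of short seeds [8]. Theorem 4.2 needs no homomorphism.

That shuffling can replace a curator was shown through additive randomized encodings, by Halevi et al. [9] from bilinear groups and by Bitansky et al. [10] from one-way functions. Wei et al. [11] address the worst-case client load. In such encodings each party has its own encoder, and applying split-and-mix costs a number of records that grows with the encoding. Here one randomizer serves everyone, and the count is independent of both the dimension and the mechanism.

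These are feasibility results. The reports are long and the polylogarithmic factor is large, so we make no claim of practicality.

## 2 Computational privacy and shuffling setup

A user applies a randomizer to its input and obtains a multiset of records. The **transcript** $T(\mathbf x)$ is the union of the participants' multisets, together with the public string if the protocol has one. A guarantee for $h\le n$ participants also covers $n-h$ users, chosen in advance, who drop out or collude with the measurer. Correctness always assumes that participants follow the protocol.

"Efficient" and "negligible" refer to $n$. We write $X\approx Y$ if polynomial-size circuits distinguish $X$ from $Y$ with negligible advantage, uniformly over the inputs concerned. This relation survives efficient post-processing and polynomially many replacements. We say that $X$ is **simulatable from** $o$ if $X\approx\mathrm{Sim}(o)$ for an efficient $\mathrm{Sim}$. We put $\sigma=\lceil\log_2^2n\rceil$, so that $\mathrm{poly}(n)2^{-\sigma}$ is negligible. Always $\epsilon=O(1)$.

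**Definition** ([14]). A protocol is **computationally $(\epsilon,\delta)$-private** if for every polynomial $p$ there is a negligible $\nu$ such that
$$\mathsf P[C(T(\mathbf x))=1]\le e^\epsilon\,\mathsf P[C(T(\mathbf x'))=1]+\delta+\nu(n)\tag{2.1}$$
for all circuits $C$ of size $p(n)$ and all $\mathbf x,\mathbf x'$ differing in one row.

A transcript that is simulatable from an $(\epsilon,\delta)$-DP output satisfies (2.1).

**Definition.** For an efficiently computable $\lambda=\lambda(n)\le n$, assumption **PRG($\lambda$)** says that some efficient map $\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ sends a uniform seed to an output that is $\approx$ uniform.

Iteration gives any polynomial output length. One-way functions, by which we mean functions that are one-way against circuits, imply PRG($\lceil n^\gamma\rceil$) for every $\gamma\in(0,1]$. Subexponentially hard ones imply PRG($\mathrm{polylog}\,n$) [15].

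We use Yao's garbled circuits in the following standard form.

**Proposition 2.1** (see [16]). *Assume PRG($\lambda$). For a polynomial-size circuit $C$ one can efficiently sample a string $\tilde C$ and two labels $L_{t,0},L_{t,1}$ of $O(\lambda)$ bits for each input wire $t$. For every input $z$, the tuple $(\tilde C,(L_{t,z_t})_t)$ efficiently determines $C(z)$ and is simulatable from $C(z)$.*

## 3 Single bit protocols

This section builds the tools. The existence of encodings like those in Lemmas 3.3 and 3.4 is due to [10]. We give a direct proof with explicit lengths.

### 3.1 Fake bits reveal only a parity

To **scatter** a bit $v$ at a public address, a user draws $\sigma$ bits uniformly subject to having parity $v$, and sends each as a record (address, bit). A vector is scattered coordinate by coordinate, at distinct addresses. This is the binary case of split-and-mix [4].

**Lemma 3.1.** *If $h\ge2$ users scatter bits at one address, the number of ones received has the parity of their sum. Two inputs with the same parity give transcripts within total variation distance $h2^{1-\sigma}$.*

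*Proof.* The first claim is clear. Let $A=((1+z)/2)^\sigma$ and $B=((1-z)/2)^\sigma$. The number of ones sent for $v$ has generating function $A+(-1)^vB$.

For two users, the inputs $(0,1)$ and $(1,0)$ give the same law. The generating functions for $(0,0)$ and $(1,1)$ differ by $4AB=4^{1-\sigma}(1-z^2)^\sigma$, so their distance is $2^{1-\sigma}$.

For $h$ users, change two bits at a time. Adding the other users' records is post-processing, as in [1, Proposition 3.1]. □

### 3.2 A product from a sum

All arithmetic here is over $\mathbb F_2$. Let $N=2r+1$, and fix an invertible $N\times N$ matrix $S$ and vectors $\alpha,\beta\in\mathbb F_2^r$. One user holds a bit $u$ and another holds a bit $y$. They draw uniform $\xi,\zeta\in\mathbb F_2^r$ respectively, and form
$$a=S^{-1}(u,\alpha,\xi),\qquad b=S^{\mathsf T}(y,\zeta,\beta).$$
Then
$$\langle a,b\rangle=uy+\langle\alpha,\zeta\rangle+\langle\xi,\beta\rangle.\tag{3.1}$$
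Let $P_{u,y}$ be the law of the coordinatewise product $Z=a\wedge b$. Let $P$ be the law of $N$ independent Bernoulli$(1/4)$ bits.

**Lemma 3.2.** *For every odd $N\ge3$ there are $S,\alpha,\beta$ with $\sum_{u,y}\mathrm{TV}(P_{u,y},P)\le12e^{-N/200}$.*

The proof is in the Appendix. The use of a random code together with its dual comes from correlation extractors [17]. The amplification below follows the share-wise multiplication of [18].

**Lemma 3.3.** *There are efficient, independently randomized maps $E(u,c)$ and $E'(y)$ from bits into $\mathbb F_2^\ell$, with $\ell=O(\sigma^3\log\sigma)$, such that:*

1. *$E(u,c)+E'(y)$ efficiently determines $uy+c$, except with negligible probability.*
2. *For two inputs with the same value of $uy+c$, the laws of this sum are within distance $2^{-\sigma}$.*

*Proof.* Put $\eta=1/(2\sigma^2)$ and take $N=O(\log\sigma)$ with $12e^{-N/200}\le\eta$. Both users find the same $S,\alpha,\beta$ with $\sum_{u,y}\mathrm{TV}(P_{u,y},P)\le\eta$ by exhaustive search. This takes time $2^{O(N^2)}\le\mathrm{poly}(n)$.

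Pointwise, $P-\min_{u,y}P_{u,y}\le\sum_{u,y}(P-P_{u,y})_+$. So the minimum has mass at least $1-\eta$, and there are distributions with
$$P_{u,y}=(1-\eta)P^*+\eta P'_{u,y}.\tag{3.2}$$

The users split $u$ and $y$ into uniform additive shares $u_1,\dots,u_\sigma$ and $y_1,\dots,y_\sigma$. For each pair $(i,j)$ they form $a^{ij}$ from $u_i$ and $b^{ij}$ from $y_j$, with fresh randomness. Put $Z^{ij}=a^{ij}\wedge b^{ij}$.

Each coordinate of each pair gets a block of $\sigma$ bits. A user writes zeros there if its own coordinate is 1, and a uniform string otherwise. The summed block is thus zero where $Z^{ij}$ is 1 and uniform elsewhere. In one last position the first user writes $c+\sum_{ij}\langle\xi^{ij},\beta\rangle$ and the second writes $\sum_{ij}\langle\alpha,\zeta^{ij}\rangle$. By (3.1), the sum $w$ in that position satisfies
$$w=uy+c+\sum_{i,j,t}Z^{ij}_t.\tag{3.3}$$
The blocks determine all the $Z^{ij}$ except with probability $\sigma^2N2^{-\sigma}$. This proves the first claim.

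By (3.3), the whole sum is a randomized function of $uy+c$ and $(Z^{ij})$. It remains to show that the law of $(Z^{ij})$ barely depends on $(u,y)$. Following (3.2), mark each pair independently with probability $\eta$. Draw marked pairs from $P'_{u_i,y_j}$ and the others from $P^*$.

If fewer than $\sigma$ pairs are marked, they involve at most $\sigma-1$ shares of each user, and those shares are uniform whatever $(u,y)$ is. The opposite event has probability at most $\binom{\sigma^2}{\sigma}\eta^\sigma\le2^{-\sigma}$. □

### 3.3 A circuit from sums

**Lemma 3.4.** *Assume PRG($\lambda$), and let $C(z_1,\dots,z_h)$ be a polynomial-size circuit. User 1, given $z_1$, can efficiently sample a string $\hat C$ and binary vectors $E_2,\dots,E_h$. Each user $j\ge2$, given $z_j$, can independently sample $E'_j$. The vectors $E_j,E'_j$ have length $O(\lambda\ell|z_j|)$. The tuple*
$$(\hat C,\ E_2+E'_2,\ \dots,\ E_h+E'_h)$$
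*efficiently determines $C(z)$, except with negligible probability, and is simulatable from $C(z)$.*

*Proof.* User 1 garbles $C$. The string $\hat C$ consists of $\tilde C$ and the labels of $z_1$. For each input wire $t$ of user $j$ and each label position $m$, users 1 and $j$ apply Lemma 3.3 with
$$u=L_{t,0}[m]+L_{t,1}[m],\qquad c=L_{t,0}[m],$$
and with $y$ the value on that wire. Then $uy+c=L_{t,y}[m]$, so the sums give the labels needed for evaluation.

At negligible total cost, each sum can be replaced by one generated from $(u,c,y)=(0,L_{t,y}[m],0)$. The tuple then depends only on $\tilde C$ and the selected labels, and Proposition 2.1 applies. □

The length of the summed vectors depends neither on the size of $C$ nor on $|z_1|$. The next section rests on this fact.

## 4 Vector reporting protocol

Assume PRG($\lambda$) and fix $D\le\mathrm{poly}(n)$.

### 4.1 Long pads from few fake bits

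We garble a pseudorandom generator, as Beaver did to extend oblivious transfer [12].

**Lemma 4.1.** *There are two efficient procedures without input, Left and Right. Left produces a private pad $\rho\in\mathbb F_2^D$, a public string, and $O(\lambda^2\sigma^5)$ addressed bits. Right independently produces a private pad $\rho'\in\mathbb F_2^D$ and as many addressed bits. Let $V$ consist of the public string and the union of the bits. Then $V$ efficiently determines $\rho+\rho'$, except with negligible probability, and*
$$(\rho,\rho',V)\approx(U,U',\mathrm{Sim}(U+U')),\tag{4.1}$$
*where $U,U'$ are independent and uniform.*

*Proof.* Let $\Gamma$ be a generator from $\lambda$ to $D$ bits. Left picks $\rho$ uniformly. Right picks a seed $s$ and sets $\rho'=\Gamma(s)$. They apply Lemma 3.4 to $C(\rho,s)=\rho+\Gamma(s)$. Left publishes $\hat C$, and they scatter $E_2$ and $E'_2$ at the same addresses. This takes $O(\lambda^2\ell\sigma)$ records each.

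By Lemmas 3.1 and 3.4, for every fixed $(\rho,s)$ the view $V$ determines $\rho+\Gamma(s)$ and is simulatable from it. Hence
$$(\rho,\rho',V)\approx(\rho,\Gamma(s),\mathrm{Sim}(\rho+\Gamma(s))).$$
Now replace $\Gamma(s)$ by a uniform string. □

### 4.2 Many users without identities

Masking along the edges of a sparse graph is familiar from interactive secure aggregation [13]. Our users cannot agree on a graph. A chosen partner may be absent, and several users may claim the same role. The following randomizer tolerates both events.

A user splits its input $x\in\mathbb F_2^D$ into uniform additive shares $x^1,\dots,x^\sigma$, one per **layer**. In layer $l$ it picks a uniform **room** in $[n]$. It then performs $\sigma$ independent **trials** in that room, each as follows.

1. Pick a uniform **seat** $a\in[\sigma^2]$.
2. For each seat $b\ne a$, run Left if $a<b$ and Right otherwise, obtaining a pad $\rho_b$. Prefix the addresses of the bits with the layer, room, trial and unordered pair $\{a,b\}$.
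3. Form the masked share $x^l+\sum_{b\ne a}\rho_b$.

The user's single **report** lists its rooms, seats, public strings and masked shares. Its **fake records** are all the addressed bits.

**Theorem 4.2.** *Assume PRG($\lambda$) and $D\le\mathrm{poly}(n)$. Each user sends one report and $O(\lambda^2\sigma^9)$ data-independent fake records of $O(\log n)$ bits.*

1. *For any $h\le n$ participants, the measurer efficiently recovers $\sum_ix_i\in\mathbb F_2^D$, except with negligible probability.*
2. *For every constant $\theta\in(0,1]$ and $\theta n\le h\le n$, the transcript is simulatable from $h$ and $\sum_ix_i$. This holds even if the reports are listed in the order of their senders.*

*Proof.* A user makes fewer than $\sigma^4$ runs of Left or Right, which gives the count.

*Correctness.* A given room receives at least $\sigma$ users with probability at most $\binom n\sigma n^{-\sigma}\le1/\sigma!$. In a room with fewer users, the seats in a trial are all distinct with probability at least $1/2$. So, except with negligible probability, every room of every layer has a trial with distinct seats. The measurer finds it from the reports.

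In that trial consider a pair of seats. If both are occupied, Lemma 4.1 gives the sum of the two pads. If only one is occupied, the measurer runs the missing procedure itself, decodes the sum, and subtracts its own pad. It thus learns the total of all pads used in the trial, and hence the total of the shares in the room. Adding over rooms and layers gives $\sum_ix_i$.

*Connectivity.* Call two users **linked** in a layer if they choose the same room and have different seats in all $\sigma$ trials. We show that the graph of links is connected, except with negligible probability.

Fix a layer and a set $B$ of $s$ users, with $1\le s\le h/2$. Expose the choices of $h'=\lceil h/2\rceil$ users outside $B$, one at a time. Each takes a new room with probability at least $1/2$. By Hoeffding's inequality they occupy at least $h'/4$ rooms, except with probability $e^{-h/16}$.

Given this, each user of $B$ is independently linked to one of them with probability at least
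$$\frac{h'}{4n}(1-\sigma^{-2})^\sigma\ge\frac\theta{16}.$$
So no link leaves $B$ in this layer with probability at most
$$e^{-h/16}+e^{-\theta s/16}\le(1+e^{-h/32})e^{-\theta s/16}\le e^{-\theta s/32}$$
for large $n$. The layers are independent. Hence the graph is disconnected with probability at most $\sum_{s\ge1}(ne^{-\theta\sigma/32})^s$, which is negligible.

*Moving data along a link.* Fix all rooms and seats, and let $i,j$ be linked in layer $l$. We claim that adding any $\Delta$ to both $x_i$ and $x_j$ gives an indistinguishable transcript. Couple the shares so that only $x_i^l$ and $x_j^l$ change.

In each trial of that layer, $i$ and $j$ run opposite procedures for their own pair of seats. This gives $\sigma$ independent triples $(\rho,\rho',V)$, where $V$ contains the bits of these two users only. The transcript is an efficient function of these triples, the shares and independent randomness. In particular, if a third user takes one of the same seats, its bits are simply merged in afterwards.

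Replace each triple using (4.1). The pads $U,U'$ now enter the transcript only through
$$x_i^l+U,\qquad x_j^l+U',\qquad U+U'.$$
Adding $\Delta$ to both pads preserves their law and their sum, and undoes the change in the shares. This proves the claim.

If the graph is connected, $h-1$ such moves along a spanning tree turn the input into $(\sum_ix_i,0,\dots,0)$. The simulator runs the protocol on that input. □

### 4.3 Replacing an arbitrary shuffle

**Corollary 4.3.** *Assume PRG($\lambda$), and let $\Pi$ be any efficient one-round shuffle protocol. There is a protocol with the cost of Theorem 4.2 in which the measurer recovers a transcript of $\Pi$ on the participants' inputs, except with negligible probability. For $h\ge\theta n$ participants, its view is simulatable from $h$ and that transcript. If $\Pi$ has a common randomizer, so does the new protocol.*

*Proof.* Suppose each user of $\Pi$ sends at most $m\le\mathrm{poly}(n)$ records. Append a fresh $\sigma$-bit tag to each record, and encode the result as a nonzero element of a binary field. Except with negligible probability all these elements are distinct.

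Each user submits the first $2nm$ power sums of its elements through Theorem 4.2. A set of at most $nm$ nonzero elements is efficiently recoverable from these power sums by BCH decoding [19]. Conversely, a simulator given the transcript of $\Pi$ can attach tags and compute the total itself. □

Thus accuracy is inherited from $\Pi$, up to a negligible failure probability. If $\Pi$ is $(\epsilon,\delta)$-DP with $h\ge\theta n$ honest users, the new protocol is computationally $(\epsilon,\delta)$-private with those users.

## 5 Trusted curator protocol

### 5.1 Removing the user indices

Lemma 3.4 computes any function, but each user must know its index. We let every user play every role, and arrange that the other users destroy all the wrong guesses. The device is a linear gate with a cap on the number of contributors, in the spirit of the capped sums of [9].

**Lemma 5.1.** *Assume PRG($\lambda$), and let $f(z_1,\dots,z_n)$ be efficient, deterministic and invariant under permutations. There is a single efficient randomized map that sends $z_i$ to a data-independent header and a binary vector $v_i$ of polynomial length. The list of the $n$ headers, together with $\sum_iv_i$, efficiently determines $f(z)$, except with negligible probability, and is simulatable from $f(z)$.*

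*Proof.* We describe one attempt. The map concatenates $\sigma$ independent attempts.

Each user runs Lemma 3.4 for $f$ on its own input, once as user 1 and once as user $j$ for each $j\ge2$. It appends $\hat C$ to $E_2$. Padding with zeros, we regard all the $E_j,E'_j$ as elements of a binary field $K$ with $|K|\ge2^\sigma$.

The header is a uniform **ticket** in $[n^2]$ and a uniform **tag** $\tau\in K$. We assume that the tags are distinct, which fails with negligible probability.

The vector has a **cell** for each triple $(a,b,j)$ with $1\le a<b\le n^2$ and $2\le j\le n$. The cell divides the users into five classes by ticket, with the following caps.

| ticket | $<a$ | $=a$ | strictly between | $=b$ | $>b$ |
|---|---|---|---|---|---|
| cap | $0$ | $1$ | $j-2$ | $1$ | $n-j$ |

Call the cell **open** if no cap is exceeded. The caps add up to $n$, so an open cell meets all of them exactly. In that case $a$ is the smallest ticket, $b$ is the $j$-th smallest, and each has one holder.

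For each class, with cap $t$, the cell has a block in $K^{t+1}$. Users write to the blocks in two ways, always with fresh randomness.

- Every member of the class adds $r\cdot(1,\tau,\dots,\tau^t)$ to its block, where $r\in K$ is uniform and $\tau$ is its tag.
- A holder of ticket $a$ takes its $E_j$ as payload, and a holder of ticket $b$ takes its $E'_j$. It splits the payload into five uniform additive shares and adds one to the last coordinate of each block.

Suppose a class with cap $t$ has more than $t$ members. Their Vandermonde vectors span $K^{t+1}$, so that block is uniform and independent of all payload shares and all other blocks. The remaining blocks contain only four shares of each payload. Hence a cell that is not open has the same law as if its payloads were zero.

In an open cell, a class with cap $t$ has exactly $t$ members. Pair its block with the coefficient vector of the monic polynomial $\prod(X-\tau)$, the product being over their tags. This cancels their random terms and returns the total share in the block. The five totals are uniform subject to adding up to $E_j+E'_j$. So the cell determines this sum, and can be sampled from this sum and the headers.

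Rank the users by ticket, breaking ties by position. The open cells carry some of the sums in one run of Lemma 3.4 on the ranked inputs. Since $f$ is invariant, the attempt is simulatable from $f(z)$. With probability at least $1/2$ the tickets are distinct. Then every $j$ has an open cell, and $f(z)$ is recovered. The probability that all $\sigma$ attempts have a repeated ticket is at most $2^{-\sigma}$. □

**Theorem 5.2.** *Assume PRG($\lambda$). Let $\mathcal M$ be an efficient randomized algorithm on multisets of $n$ inputs. There is a one-round protocol, with a common randomizer and no setup, in which each user sends one report and $O(\lambda^2\sigma^9)$ data-independent fake records. If all $n$ users take part and none colludes, then:*

1. *The measurer's output is within negligible statistical distance of $\mathcal M(\mathbf x)$.*
2. *The transcript is simulatable from $\mathcal M(\mathbf x)$.*

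*In particular, if $\mathcal M$ is $(\epsilon,\delta)$-DP, the protocol is computationally $(\epsilon,\delta)$-private.*

*Proof.* User $i$ draws a uniform string $r_i$ and sets $z_i=(x_i,r_i)$. Let $f$ run $\mathcal M$ on the sorted inputs with coins $\sum_ir_i$. This function is invariant under permutations, and all attempts in Lemma 5.1 compute the same sample of $\mathcal M(\mathbf x)$.

Each user submits $v_i$ through Theorem 4.2 and appends its header to its report. That theorem allows the reports to be listed by sender. So the transcript is simulatable from the headers and $\sum_iv_i$, and hence from $f(z)$. □

### 5.2 Any unbounded number of records

Under a stronger assumption, Lemma 5.1 can be combined with the known seed-homomorphic method [7, 8] in place of Theorem 4.2.

By **exponential DDH** we mean the following. For some $c>0$ and all large $\mu$, there is an efficiently constructible group with efficient operations, prime order $Q\le2^\mu$ and generator $g$. In it, circuits of size $2^{c\mu}$ distinguish $(g^a,g^b,g^{ab})$ from a uniform triple with advantage at most $2^{-c\mu}$.

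We also use the split-and-mix bound of [5]. If each of $n$ users splits an element of $\mathbb Z_Q$ into $O(1+\mu/\log n)$ uniform additive shares, with a large enough constant, then two inputs with equal sums give shuffles within distance $2^{-\mu}$.

**Theorem 5.3.** *Assume exponential DDH, and allow a public string of uniform group elements. Let $k(n)\to\infty$ be efficiently computable. For $\mathcal M$ and users as in Theorem 5.2, conclusions 1 and 2 hold with a common randomizer and at most $k(n)$ records per user, for all large $n$.*

*Proof.* DDH gives one-way functions, so Lemma 5.1 applies to the function $f$ above. Each user replaces every bit of $v_i$ by the number of ones obtained on scattering it. This gives an integer vector $w_i$ with entries in $\{0,\dots,\sigma\}$. By Lemma 3.1, the integer sum $\sum_iw_i$ determines the binary sum $\sum_iv_i$ and is simulatable from it.

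Take $\mu=\lceil\sqrt{\min(k,n)}\,\log n\rceil=\omega(\log n)$. Publish a uniform element $g_t$ for each coordinate $t$. User $i$ draws $s_i\in\mathbb Z_Q$ and sends one report containing its header and $(g_t^{s_i}g^{w_{i,t}})_t$. It also sends shares of $s_i$. This makes $O(\sqrt k)$ records.

The measurer computes $s=\sum_is_i$, then $g^{\sum_iw_{i,t}}$. It finds the exponent, which is at most $n\sigma<Q$, by search.

For privacy, first replace the shuffled shares by ones generated from $s$ alone. The values $s_1,\dots,s_{n-1},s$ are independent and uniform. The last masked vector can be computed from $s$, $\sum_iw_i$ and the other reports. By DDH and a hybrid argument, the masks $g_t^{s_i}$ with $i<n$ can be replaced by independent uniform elements. The view then depends only on the headers and $\sum_iw_i$. □

## 6 Necessity of one-way functions

Call a protocol for inputs in $\{\pm1\}^d$ **accurate** if its output $A(T)$ satisfies, on every input,
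$$\mathsf E\,\Big\|A(T)-\sum_ix_i\Big\|_2^2\le\frac{nd}{100}.$$
This asks only for a constant-factor improvement on the error scale of local DP.

The attack below builds on the subset search of [3]. We remove the assumption of unbiasedness, make the decoder efficient, and hand the search to an inverter.

**Theorem 6.1.** *Let $d\le\mathrm{poly}(n)$. Consider an efficient, accurate, computationally $(\epsilon,1/2)$-private one-round protocol with at most $k$ records per user. Distinct randomizers and an efficiently sampled public string are allowed. Suppose that for all large $n$*
$$k\ln(nk+1)\le d/8-\epsilon-1.\tag{6.1}$$
*Then $k\to\infty$, and one-way functions exist.*

*Proof.* Clip $A$ to $[-n,n]^d$, which does not increase the error. Draw the inputs independently and uniformly. Let $\pi$ be the public string, $M_i$ the multiset sent by user $i$, and $M_{-i}$ the union of the others.

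*Decoding one user.* Put $F=A(T)-\sum_jx_j$ and
$$g_i(M)=\mathsf E\Big[A(M\cup M_{-i})-\sum_{j\ne i}x_j\ \Big|\ \pi\Big]-\mathsf E[F\mid\pi].$$
Then
$$g_i(M_i)-x_i=\mathsf E[F\mid\pi,x_i,M_i]-\mathsf E[F\mid\pi].$$
The users are independent given $\pi$, so these are projections of $F$ onto mutually orthogonal subspaces. Bessel's inequality gives
$$\sum_i\mathsf E\|g_i(M_i)-x_i\|_2^2\le nd/100.$$

Estimate $g_i(M)$ by averaging $1600n^2$ independent simulations, with fresh coins $\omega$. Each coordinate of a sample is at most $4n$ in absolute value, so sampling adds at most $d/100$ to the squared error. For a uniform index $i$, the estimate at $M_i$ is therefore at expected squared distance at most $d/50$ from $x_i$.

Call a multiset $M$ a **witness** if the signs of its estimate differ from $x_i$ in at most $d/4$ places. Given $(i,x_i,\pi,\omega)$, this can be checked efficiently. Each wrong sign contributes at least 1 to the squared distance. By Markov's inequality,
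$$\mathsf P[M_i\text{ is a witness}]\ge0.92.\tag{6.2}$$

Now let $T'$ be the transcript with $x_i$ replaced by a fresh uniform input. It is independent of $x_i$, and has at most $(nk+1)^k$ sub-multisets of size at most $k$. By Hoeffding's inequality and (6.1),
$$\mathsf P[T'\text{ contains a witness of size}\le k]\le(nk+1)^ke^{-d/8}\le e^{-\epsilon-1}.\tag{6.3}$$

Consider any polynomial-size test that knows $(i,x_i,\omega)$ and accepts only transcripts containing such a witness. Averaging (2.1) and using (6.3), it accepts $T$ with probability at most
$$e^{-1}+\tfrac12+\nu(n)<0.88\tag{6.4}$$
for large $n$.

*The count is unbounded.* If $k$ is bounded for infinitely many $n$, trying all the sub-multisets is a polynomial-size test for those $n$. Then (6.2) contradicts (6.4).

*A one-way function.* Let $\Phi$ map all the randomness of the experiment to
$$\big(i,\ x_i,\ T,\ \omega,\ \mathbf 1[M_i\text{ is a witness}]\big).$$
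This map is efficient. Suppose polynomial-size circuits invert it with probability at least $0.98$ for infinitely many $n$.

Test a transcript by running the inverter with the last entry set to 1, and accept if it returns a valid preimage. A preimage exhibits a witness of size at most $k$ inside the transcript, so (6.4) applies. But by (6.2) this test accepts $T$ with probability at least $0.90$, a contradiction.

Hence $\Phi$ is weakly one-way. By Yao's amplification theorem [20, §2.3], weak one-way functions imply one-way functions. □

**Corollary 6.2.** *Let $d=\lceil\sqrt n\rceil$. Consider efficient, computationally $(1,n^{-2})$-private one-round protocols for summing $n$ vectors in $\{\pm1\}^d$, with all bounds required for large $n$. The following are equivalent.*

1. *One-way functions exist.*
2. *For every $\gamma>0$, some protocol uses at most $n^\gamma$ records per user and has mean squared error $O(d\log n)$ per coordinate, the order of the central Gaussian mechanism.*
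3. *Some accurate protocol uses at most $n^{1/3}$ records per user.*

*Unconditionally, no accurate protocol of this kind uses a bounded number of records.*

*Proof.* For 1 ⇒ 2, apply Theorem 5.2 with $\lambda=\lceil n^{\min(\gamma,1)/3}\rceil$ to the discrete Gaussian mechanism [21], whose variance is $O(d\log(1/\delta)/\epsilon^2)$ per coordinate. Cut off its sampler after polynomial time and clip the output to $[-n,n]^d$. Failures then have a negligible effect on both privacy and error.

Statement 2 implies 3 because $d\log n=o(n)$. Theorem 6.1 gives 3 ⇒ 1 and the last claim. □

So the assumption of one-way functions in Theorem 5.2 cannot be removed, and the condition $k\to\infty$ in Theorem 5.3 cannot be relaxed. We do not know whether the count $\lambda^2\,\mathrm{polylog}(n)$ can be made nearly linear in $\lambda$ for an arbitrary generator.

## 7 Appendix: proof of Lemma 3.2

Let $a,b$ be independent and uniform in $\mathbb F_2^N$, so that $Z=a\wedge b$ has law $P$. For a fixed $S$, write
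$$Sa=(u,\alpha,\xi),\qquad S^{-\mathsf T}b=(y,\zeta,\beta),\qquad W=(u,\alpha,y,\beta).$$
The vector $W$ is uniform. Given $W$, the law of $Z$ is $P_{u,y}$ for the parameters $S,\alpha,\beta$. Computing the distance of $(W,Z)$ from the product of its marginals in two ways gives
$$\mathsf E_W\,\mathrm{TV}(P_{u,y},P)=\mathsf E_Z\,\mathrm{TV}(\mathrm{Law}(W\mid Z),\text{uniform}).\tag{7.1}$$

The characters of $W$ are the functions $(-1)^{\langle s,a\rangle+\langle t,b\rangle}$ with $(S^{-\mathsf T}s,St)\in H\times H'$, where $H,H'$ are fixed coordinate subspaces of dimension $r+1$. Call such pairs $(s,t)$ active. Let $\varphi_z(s,t)$ be the mean of $(-1)^{\langle s,a\rangle+\langle t,b\rangle}$ given $Z=z$. By Cauchy–Schwarz and Parseval,
$$4\,\mathrm{TV}(\mathrm{Law}(W\mid Z=z),\text{uniform})^2\le\sum_{\text{active }(s,t)\ne0}\varphi_z(s,t)^2.\tag{7.2}$$

Given $Z=z$, the pairs $(a_i,b_i)$ are independent. They equal $11$ where $z_i=1$, and are uniform on $\{00,01,10\}$ where $z_i=0$. So $\varphi_z(s,t)^2$ is a product with one factor $1/9$ for each $i$ having $z_i=0$ and $(s_i,t_i)\ne00$. If $z$ has $j$ zeros, then
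$$\sum_s\varphi_z(s,0)^2=\sum_t\varphi_z(0,t)^2=2^N(5/9)^j,\qquad\sum_{s,t}\varphi_z(s,t)^2=4^N3^{-j}.$$

Now choose $S$ uniformly among invertible matrices. A pair with exactly one nonzero member is active with probability $(2^{r+1}-1)/(2^N-1)\le2^{-r}$.

If both members are nonzero, then $(S^{-\mathsf T}s,St)$ is uniform among the pairs of nonzero vectors with inner product $\langle s,t\rangle$. Indeed, a change of basis brings any such pair to $(e_1,e_1)$ or to $(e_1,e_2)$, according to the inner product. There are at least $(2^N-1)(2^{N-1}-1)\ge2^{2N-2}$ such pairs. Since $|H\times H'|=2^{N+1}$, the pair is active with probability at most $2^{3-N}$.

The mean over $S$ of the right side of (7.2) is therefore at most
$$2\cdot2^{(N+1)/2}(5/9)^j+8\cdot2^N3^{-j}.$$
We have $\sqrt2\,(5/9)^{0.7}<0.94$ and $2\cdot3^{-0.7}<0.94$. So for $j\ge0.7N$ this is at most $11\cdot0.94^N$.

Finally $j\sim\mathrm{Bin}(N,3/4)$, so $\mathsf P[j<0.7N]\le e^{-N/200}$. The mean of (7.1) over $S$ is thus at most
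$$e^{-N/200}+2\cdot0.97^N\le3e^{-N/200}.$$
The left side of (7.1) averages over $\alpha,\beta$ and the four values of $(u,y)$. Hence some $S,\alpha,\beta$ satisfy the lemma. □

## References

[1] M. Zhilyaev. Notes. August 25, 2020.

[2] A. Cheu, M. Zhilyaev. Differentially private histograms in the shuffle model from fake users. arXiv:2104.02739.

[3] H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, S. Zhou. Private vector mean estimation in the shuffle model: optimal rates require many messages. arXiv:2404.10201.

[4] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.

[5] B. Ghazi, P. Manurangsi, R. Pagh, A. Velingker. Private aggregation from fewer anonymous messages. EUROCRYPT 2020.

[6] A. Gascón, Y. Ishai, M. Kelkar, B. Li, Y. Ma, M. Raykova. Computationally secure aggregation and private information retrieval in the shuffle model. CCS 2024.

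[7] D. Boneh, K. Lewi, H. Montgomery, A. Raghunathan. Key homomorphic PRFs and their applications. CRYPTO 2013.

[8] J. Bell, A. Gascón, T. Lepoint, B. Li, S. Meiklejohn, M. Raykova, C. Yun. ACORN: input validation for secure aggregation. USENIX Security 2023.

[9] S. Halevi, Y. Ishai, E. Kushilevitz, T. Rabin. Additive randomized encodings and their applications. CRYPTO 2023.

[10] N. Bitansky, S. Erabelli, R. Garg, Y. Ishai. Shuffling is universal: statistical additive randomized encodings for all functions. IACR ePrint 2025/1442.

[11] Y. Wei, J. Singh, A. Agrawal, V. Zikas. Balanced additive randomized encodings for shuffle differential privacy. IACR ePrint 2026/1239.

[12] D. Beaver. Correlated pseudorandomness and the complexity of private computations. STOC 1996.

[13] J. Bell, K. Bonawitz, A. Gascón, T. Lepoint, M. Raykova. Secure single-server aggregation with (poly)logarithmic overhead. CCS 2020.

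[14] I. Mironov, O. Pandey, O. Reingold, S. Vadhan. Computational differential privacy. CRYPTO 2009.

[15] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.

[16] M. Bellare, V. T. Hoang, P. Rogaway. Foundations of garbled circuits. CCS 2012.

[17] D. Gupta, Y. Ishai, H. Maji, A. Sahai. Secure computation from leaky correlated randomness. CRYPTO 2015.

[18] Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. CRYPTO 2003.

[19] Y. Dodis, R. Ostrovsky, L. Reyzin, A. Smith. Fuzzy extractors. SIAM J. Comput., 2008.

[20] O. Goldreich. Foundations of Cryptography, Volume 1. Cambridge University Press, 2001.

[21] C. Canonne, G. Kamath, T. Steinke. The discrete Gaussian for differential privacy. NeurIPS 2020.
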